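# Optimal Application Periods in Double-Impulsive Pest Management Models Using Floquet Theory and Diophantine Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which pairs of periods maximize the long-run profit when two control agents are applied in pulses, each with its own period. For any smooth system with a uniformly exponentially stable regime, we prove that the leading effect of the lag between the controls is a Bernoulli polynomial multiplied by $\kappa h^n$. Here $h$ is the greatest common divisor of the periods, $n$ measures how nearly two neighbouring pulses commute, and $\kappa$ is an explicit coefficient. Where $\kappa\neq0$, this determines the arithmetic of interior optima. If $n\le3$, optimal periods are always commensurate. If $n=4$, they are commensurate for almost all prices, and the exceptional ratios are badly approximable, with a sharp threshold in terms of the Lagrange number. We verify the hypotheses for a crop–pest–virus model with small doses, stable coexistence and unequal chemical kill rates. We also verify them for linear structured pests at all doses and periods, under a sign condition. Every badly approximable number is the globally optimal ratio for some such pest. Finally, for a structured pest with three decaying agents, short periods and nonzero interaction coefficients, rationally independent frequencies can be optimal only if they violate Littlewood's conjecture.

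## 1. Introduction

Chemical pesticides act quickly but damage the environment, while biological agents are safer but more expensive. Integrated pest management (IPM) combines the two [1]. Both are applied on discrete dates, so IPM programmes are modelled by impulsive differential equations. A grower who uses two agents must choose two doses, two periods and a lag.

Several parts of this choice have been studied. Mailleret and Grognard optimized the period of a single series of predator releases [2]. Patel and De Leenheer proved that the dominant Floquet multiplier of a symmetrizable structured population is convex in the period of a single pulse [3]. Nundloll et al. [4] and Tang et al. [5] allowed two controls to have different frequencies within a common period. Páez Chávez et al. optimized periodic programmes by numerical continuation [6]. Al Basir, Chowdhury and Torres [7] proposed a model with two unrelated periods, in which the concentration of each agent is a state variable. Their aim was to find the doses and frequencies that benefit the crop most. They gave stability conditions for the pest-free state and left the optimization open.

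Floquet theory applies only when the ratio of the periods is rational. In addition, long-run averages under two-frequency forcing are known to jump at rational ratios [8,9], so calculus alone does not locate the optimum. To our knowledge, it has not been determined whether restricting to rational ratios excludes the best programme.

Here we answer this question for smooth, uniformly exponentially stable systems whose interaction coefficient $\kappa$ does not vanish. We consider interior optima among programmes in which each agent is applied periodically. The answer depends on an integer $n$, the order of the interaction between two nearby pulses.

- At a ratio $p/q$, the best lag gains an amount of order $q^{-n}$, with an explicit constant (Theorem 1).
- If $n\le3$, no irrational ratio is even locally optimal. In a compact range of designs only finitely many ratios are globally optimal, whatever the prices. If $n=4$, an optimal irrational ratio must be badly approximable, and the prices for which this happens have measure zero (Theorem 2).
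- The model of [7] has $n=3$ when the chemical kills healthy and infected pests at different rates. The hypotheses hold for small doses near a stable coexistence equilibrium, and for short periods we find the best lag (Theorem 3).
- A linear structured pest satisfying a sign condition meets the hypotheses at all doses and periods. Its order is $2$ plus the number of agents that leave a residue. With two such agents, the irrational ratios that can be optimal are exactly the badly approximable ones (Theorem 4).
- With three such agents, short periods and nonzero interaction coefficients, optimal rationally independent frequencies would contradict Littlewood's conjecture (Theorem 5).

The order $4$ is critical because of Dirichlet's theorem. Moving from an irrational optimum to a good approximation $p/q$ changes the ratio by less than $q^{-2}$, and so costs $O(q^{-4})$. This loss competes with the gain $q^{-n}$.

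Optimizers with rational rotation number are familiar from Frenkel–Kontorova chains [10] and ergodic optimization [11,12]. Badly approximable numbers also appear at the critical smoothness in Herman's theory of invariant curves [13]. These works motivated the question, but our proofs do not use them.

In Section 2 we formulate the models and the optimization problem. Section 3 has three subsections, on the long-run benefit, its dependence on the lag, and the optimal periods. In Section 4 we apply the results to the pest models. Section 5 discusses the conclusions and their limits.

## 2. Formulation of the Impulsive Control Problem

Let $x$ be the crop, $y$ and $z$ the susceptible and infected pests, $v$ the virus and $s$ the chemical. Between pulses, the model of [7] is

$$
\begin{aligned}
\dot x&=rx(1-x/k)-\alpha xy-\phi\alpha xz,\\
\dot y&=c_1\alpha xy-\lambda yv-dy-m_1sy,\\
\dot z&=c_2\phi\alpha xz+\lambda yv-(d+\delta)z-m_2sz,\\
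\dot v&=\theta(d+\delta)z-\gamma v,\qquad \dot s=-\mu s,
\end{aligned}\tag{1}
$$

with positive parameters. The virus jumps by the dose $u\tau_1$ at times $t\in\tau_1\mathbb Z$. The chemical jumps by $w\tau_2$ at times $t\in\ell+\tau_2\mathbb Z$. Thus $u,w$ are the consumption rates and $\ell$ is the lag. The accumulated benefit $b$ satisfies $\dot b=x$.

Our second model describes a pest at low density, divided into stages or patches:

$$\dot Y=(A-vD_1-sD_2)Y.\tag{2}$$

The matrix $A$ is irreducible with nonnegative off-diagonal entries, and the diagonal matrices $D_j$ contain the kill rates. An agent is *residual* if its concentration jumps as above and decays exponentially, at rate $\gamma$ or $\mu$. It is *instantaneous* if its term in (2) is replaced by the jump $Y\mapsto e^{-u\tau_1D_1}Y$, respectively $Y\mapsto e^{-w\tau_2D_2}Y$. We take $b=-\log\sum_iY_i$. The long-run benefit is then $-\Lambda$, where $\Lambda$ is the growth exponent.

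Both models can be written in the form

$$
\begin{cases}
\dot X=f(X),\quad \dot b=g(X),&\text{between pulses},\\
X^+=I_1(X^-),\quad b^+=b^-+g_1(X^-),&t\in\tau_1\mathbb Z,\\
X^+=I_2(X^-),\quad b^+=b^-+g_2(X^-),&t\in\ell+\tau_2\mathbb Z,
\end{cases}\tag{3}
$$

with $X$ in an open set $U\subset\mathbb R^N$. When two pulses coincide, the first control acts first.

A *design* is a point $\xi=(\nu_1,\nu_2,\zeta)$ of an open set $\Xi$. Here $\nu_j=1/\tau_j$, and $\zeta$ collects any other variables to be optimized, such as $u,w$. All data in (3) are $C^\infty$ in $(X,\xi)$. Put $\omega=\tau_1/\tau_2$. The design is *commensurate* if $\omega=p/q$ in lowest terms. In that case

$$h=\tau_2/q,\qquad T=q\tau_1=\tau_1\tau_2/h$$

are the greatest common divisor and the least common multiple of the periods.

We use the following stability assumption, a version of Demidovich's convergence property [14].

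**(S)** Each design has a neighbourhood on which the following holds, for all lags and starting times, with a fixed point $X_0$, compact convex set $K$, compact set $K'\subset U$ and constants $C,c>0$. The solution starting at $X_0$ stays in $K$. Every solution starting in $K$ stays in $K'$, and along it the transition matrix of the variational equation satisfies $\|Z(t,t')\|\le Ce^{-c(t-t')}$ for $t\ge t'$.

Let $\Phi_t$ and $\mathcal I_j$ be the flow and the jump maps of (3), acting on $(X,b)$. Two pulses at times $0$ and $\ell$, referred back to time $0$, act by

$$H_+^\ell=\Phi_{-\ell}\circ\mathcal I_2\circ\Phi_\ell\circ\mathcal I_1\quad(\ell>0),\qquad H_-^\ell=\mathcal I_1\circ\Phi_{-\ell}\circ\mathcal I_2\circ\Phi_\ell\quad(\ell<0).$$

Both expressions are smooth for small $\ell$ of either sign. The system has *order* $n$ if, for all states and designs,

$$H_+^\ell-H_-^\ell=\frac{\ell^{n-1}}{(n-1)!}\,W+O(\ell^n),\qquad W=(W_X,W_b)\not\equiv0.\tag{4}$$

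Thus $n=1$ means that the pulses do not commute, as when a spray kills a fraction of the released natural enemies.

Define

$$J(\xi,\ell)=\lim_{t\to\infty}\frac{b(t)}t,\qquad J^*(\xi)=\sup_\ell J(\xi,\ell),\qquad \Pi=J^*-\mathcal C.$$

The cost is $\mathcal C(\xi)=\mathcal C_0(\xi)+P\cdot\xi$, where $\mathcal C_0$ is smooth and $P$ is a price vector. A design is *locally* or *globally optimal* if it is a local or global maximizer of the profit $\Pi$ on $\Xi$.

## 3. Dynamics and Optimization of the Impulsive System

In this section we assume (S) and that the system has finite order $n$. Constants are locally uniform in $\xi$ and may change from line to line.

### 3.1. Existence and Regularity of the Long-Run Benefit

By (S) and the convexity of $K$, solutions starting in $K$ approach each other exponentially. As the starting time tends to $-\infty$, the solution from $X_0$ therefore converges to a solution $X^*(t)\in K$, which we call the *regime*.

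Put $\rho=\ell/\tau_2$. Start at $X_0$ just after time $-M\tau_1$, and let $G^M(\xi,\rho)$ be the benefit earned in $(0,\tau_1]$, divided by $\tau_1$. Set

$$G_0=G^0,\qquad G_M=G^M-G^{M-1},\qquad S_M=\{j\omega\bmod1:-M\le j\le1\}.$$

**Lemma 1.** *For $\rho\notin S_M$ modulo $1$, the function $G_M$ is smooth in $(\xi,\rho)$, and each derivative is $O(e^{-cM})$ for $0\le\rho\le1$. For $G_M$ and $\partial_\zeta G_M$ the bound holds at every $\rho$.*

*Proof.* Outside $S_M$, the order of the pulses in $[-M\tau_1,\tau_1]$ is locally constant. Varying $\zeta$ never changes it. Start from a variable point $X_{\rm in}\in K$ at $t_0=-(M-1)\tau_1$. The states after successive pulses satisfy $X_i=\Psi_i(X_{i-1},\xi,\rho)$, where $\Psi_i$ is a flow over a bounded gap followed by a jump. There are $O(M)$ gaps, and their derivatives in $(\xi,\rho)$ are $O(M)$. So each derivative of $\Psi_i$ along the solution is bounded by a polynomial in $M$.

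For a derivative $\partial^\beta$ in $(X_{\rm in},\xi,\rho)$, the chain rule gives

$$\partial^\beta X_i=D_X\Psi_i\,\partial^\beta X_{i-1}+R_i.$$

Here $R_i$ is a sum of products of a derivative of $\Psi_i$ and lower derivatives of $X_{i-1}$. If $\beta$ involves $X_{\rm in}$, then so does at least one factor in each product. Induction on $|\beta|$, variation of constants and (S) give $|\partial^\beta X_i|\le CM^C$. When $\beta$ involves $X_{\rm in}$, they give the extra factor $e^{-c(t_i-t_0)}$.

Let $E(X_{\rm in})$ be the resulting benefit in $(0,\tau_1]$, divided by $\tau_1$. Then $DE$ and all its derivatives are $O(M^Ce^{-cM})$. Let $X'\in K$ be the state at $t_0$ of the solution started from $X_0$ at $-M\tau_1$. Its derivatives are polynomially bounded, and

$$G_M=\int_0^1DE\big(X_0+a(X'-X_0)\big)(X'-X_0)\,da.$$

Differentiating and decreasing $c$ proves the lemma. ∎

The sum $G=\sum_MG_M$ is the mean benefit of the regime on $(0,\tau_1]$. It is Riemann integrable in $\rho$. A time shift by $\tau_1$ replaces $\rho$ by $\rho-\omega$. Put $\bar J(\xi)=\int_0^1G\,d\rho$. Using equidistribution in the irrational case, we obtain for all solutions starting in $K$

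$$J=\bar J\quad(\omega\notin\mathbb Q),\qquad J=\frac1q\sum_{j=0}^{q-1}G\Big(\xi,\rho+\frac jq\Big)\quad\Big(\omega=\frac pq\Big).\tag{5}$$

In the second case, $J$ is $h$-periodic in $\ell$ with mean $\bar J$. By Lemma 1 it is smooth on $(0,h)$, with derivative bounds independent of $q$. In particular $J^*\ge\bar J$, with equality at incommensurate designs.

**Lemma 2.** *The function $\bar J$ is locally Lipschitz. On the set of incommensurate designs there are continuous fields of linear forms $\bar J'$ and quadratic forms $\bar J''$ with the following property. If $\xi$ is incommensurate, $\eta$ is small, and no fraction with denominator at most $Q$ lies strictly between the ratios of $\xi$ and $\xi+\eta$, then*

$$\bar J(\xi+\eta)=\bar J(\xi)+\bar J'(\xi)\eta+\tfrac12\bar J''(\xi)[\eta,\eta]+O(|\eta|^3+e^{-cQ}|\eta|).\tag{6}$$

*If $\xi+\eta$ is also incommensurate, then $|\bar J'(\xi+\eta)-\bar J'(\xi)|\le C(|\eta|+e^{-cQ})$.*

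*Proof.* The function $\bar J_M=\int_0^1G_M\,d\rho$ is continuous by dominated convergence. Suppose that $\omega$ is not a fraction with denominator at most $M+1$. Then the points of $S_M$ are distinct and move affinely with $\omega$. They cut $[0,1]$ into $M+2$ intervals. Rescale each interval to $(0,1)$ and apply Lemma 1. This shows that $\bar J_M$ is smooth at such designs, with derivatives up to order three bounded by $Ce^{-cM}$. The excluded designs form a locally finite union of hyperplanes, so $\bar J_M$ has local Lipschitz constant $Ce^{-cM}$.

Define $\bar J'=\sum\bar J_M'$ and $\bar J''=\sum\bar J_M''$. Both series converge uniformly. Use Taylor's formula for the terms with $M<Q$, and the Lipschitz and derivative bounds for $M\ge Q$. ∎

As $\eta\to0$ we can let $Q\to\infty$, so $\bar J'$ is the derivative of $\bar J$. If $|\omega-p/q|\ge c_0q^{-3}$ for all fractions, we can take $Q$ of order $|\eta|^{-1/3}$. The exponential terms in Lemma 2 can then be omitted, with constants depending on $c_0$.

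### 3.2. Dependence of the Benefit on the Lag

We first define the *interaction coefficient* $\kappa(\xi)$.

For $n\ge2$, take the regime with lag $0$ and put

$$\psi=\lim_{t\to\infty}\frac{\partial b(t)}{\partial X(0^+)},\qquad \kappa=\psi\,W_X(X^*(0^-))+W_b(X^*(0^-)).\tag{7}$$

Since the pulses commute, solutions and their variational matrices over finite times depend continuously on $(\xi,\ell)$, away from the pulse times. By (S), the limits defining $X^*$ and $\psi$ are uniform. Hence $\kappa$ is continuous.

For $n=1$, take the limits of the regime as $\ell\to0^\pm$, with benefits $b_\pm$ normalized by $b_\pm(0^-)=0$. Put

$$\kappa=\lim_{t\uparrow T}\,[b_+(t)-b_-(t)],$$

where $T=\infty$ for incommensurate designs. On $(0,T)$ the two regimes solve the same system, so they differ by $O(e^{-ct})$. Thus $\kappa$ is locally bounded. It is also continuous at each incommensurate design, because the order of the pulses on a fixed bounded interval is constant near such a design.

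We now establish the main formula. Let $B_n$ be the $n$th Bernoulli polynomial.

**Theorem 1.** *Assume (S) and let the order be $n$. At every commensurate design, for $0<\ell<h$,*

$$J(\xi,\ell)=\bar J(\xi)-\frac{\kappa(\xi)}{\tau_1\tau_2}\,\frac{h^n}{n!}\,B_n\Big(\frac\ell h\Big)+O(h^{n+1}).\tag{8}$$

*The error constant is locally uniform in $\xi$ and independent of $p,q$. If $\kappa(\xi)\ne0$, then $J^*(\xi)>\bar J(\xi)$.*

*Proof.* We claim that the derivatives in $\ell$ satisfy

$$J^{(j)}(0^+)-J^{(j)}(0^-)=\begin{cases}0,&j<n-1,\\ \kappa/T,&j=n-1.\end{cases}\tag{9}$$

For $n=1$ this is the definition of $\kappa$.

Let $n\ge2$. At lag $0$, the two controls coincide exactly once in each period $T$. For small $\ell$, let $R^\ell$ be the transition map of $(X,b)$ from time $0$ to time $T$, with the pairs of pulses near $0$ and $T$ omitted. The period map is $H_\pm^\ell\circ R^\ell$, according to the sign of $\ell$.

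At $\ell=0$ the two maps agree. Their $X$-component has the fixed point $X^*(0^+)$, with monodromy matrix $\mathcal M=Z(T^+,0^+)$. By (S), its Floquet multipliers lie inside the unit circle. The implicit function theorem gives smooth fixed points $X_\pm(\ell)$, with benefits $TJ_\pm(\ell)$ per period. The regime is $T$-periodic and continuous in $\ell$, so $J=J_\pm$ for small $\pm\ell>0$.

Subtract the two fixed point equations and use (4):

$$X_+-X_-=\frac{\ell^{n-1}}{(n-1)!}(I-\mathcal M)^{-1}W_X+O(\ell^n).$$

If $\psi_T$ is the gradient of the benefit over $(0,T]$, it follows that

$$T(J_+-J_-)=\frac{\ell^{n-1}}{(n-1)!}\big[W_b+\psi_T(I-\mathcal M)^{-1}W_X\big]+O(\ell^n).$$

Since $\psi=\psi_T\sum_{j\ge0}\mathcal M^j$, this proves (9).

Now put

$$E(\ell)=J-\bar J+\frac{\kappa h^n}{n!\,\tau_1\tau_2}B_n(\ell/h).$$

The polynomial $B_n$ has mean zero on $[0,1]$. Also, $B_n^{(j)}(1)-B_n^{(j)}(0)$ is $0$ for $j<n-1$ and is $n!$ for $j=n-1$. Since $Th=\tau_1\tau_2$, relation (9) gives $E^{(j)}(0^+)=E^{(j)}(h^-)$ for $j\le n-1$. Hence $E,E',\dots,E^{(n)}$ all have mean zero on $(0,h)$, and each vanishes somewhere there. Therefore

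$$\sup|E|\le h^{n+1}\sup|E^{(n+1)}|=h^{n+1}\sup|J^{(n+1)}|\le Ch^{n+1}.$$

Finally, if $\kappa\ne0$, then $J$ is not constant by (9), so its supremum exceeds its mean. ∎

Maximizing (8) over the lag gives

$$J^*=\bar J+\Gamma q^{-n}+O(q^{-n-1}),\qquad \Gamma=\frac{\tau_2^{\,n-1}}{n!\,\tau_1}\max_{[0,1]}(-\kappa B_n).\tag{10}$$

Note that $\Gamma>0$ exactly when $\kappa\ne0$.

### 3.3. Optimal Application Periods

The *Lagrange number* of an irrational $\omega$ is

$$L(\omega)=\limsup_{q\to\infty}\frac1{q^2\min_p|\omega-p/q|}.$$

The number $\omega$ is *badly approximable* if $L(\omega)<\infty$. We use three classical facts [15]:

- $L\ge\sqrt5$, with equality for the golden ratio.
- The badly approximable numbers have measure zero.
- Almost every $\omega$ satisfies $\inf_{p,q}q^{9/4}|\omega-p/q|>0$.

Put $F=\bar J-\mathcal C$. At an incommensurate design define

$$\sigma=\inf\{-F''[\eta,\eta]:\ \omega'(\xi)\eta=1\}.$$

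This number measures the second-order cost of changing the ratio.

**Theorem 2.** *Assume (S), let the order be $n$, and let $\xi$ be an incommensurate design with $\kappa(\xi)\ne0$.*

*(i) If $n\le3$, then $\xi$ is not locally optimal. Moreover, fix $\mathcal C_0$ and a compact set $\Xi_0\subset\Xi$ on which $\kappa\ne0$. There is $Q$ such that, for every $P$, every globally optimal design lying in $\Xi_0$ has ratio $p/q$ with $q\le Q$.*

*(ii) If $n=4$ and $\xi$ is locally optimal, then*

$$F'=0\quad\text{and}\quad \sigma\ge2\Gamma L(\omega)^2.$$

*In particular, $\omega$ is badly approximable. Conversely, $\xi$ is locally optimal if $F'=0$, $F''$ is negative definite and $\sigma>2\Gamma L(\omega)^2$. For almost every $P$, all locally optimal designs with $\kappa\ne0$ are commensurate.*

*(iii) If $n\ge5$, $F'=0$, $F''$ is negative definite and $\inf_{p,q}q^{9/4}|\omega-p/q|>0$, then $\xi$ is locally optimal.*

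*Proof.* Suppose first that $\xi$ is locally optimal. Since $\Pi\ge F$ with equality at $\xi$, we have $F'(\xi)=0$. Fix $\eta_0$ with $\omega'(\xi)\eta_0=1$. Choose reduced fractions with $q\to\infty$ and $q^2|\omega-p/q|\to1/L(\omega)<1$. There are designs $\xi+a\eta_0$ with ratio $p/q$ and $a=(1+o(1))(p/q-\omega)$. Distinct fractions with denominators at most $q$ differ by at least $q^{-2}$, so (6) applies with $Q=q$. Together with (10), it gives

$$0\ge\Pi(\xi+a\eta_0)-\Pi(\xi)=\tfrac12a^2F''[\eta_0,\eta_0]+(\Gamma(\xi)+o(1))q^{-n}+O(q^{-6}).\tag{11}$$

(i) Since $a^2=O(q^{-4})$ and $\Gamma>0$, inequality (11) is impossible for $n\le3$.

Suppose that the bound on $q$ fails. Then there are prices $P_j$ and global optima $\xi_j\in\Xi_0$ whose denominators tend to infinity. Compare $\xi_j$ with $\xi_j-r_0P_j/|P_j|$, for a fixed small $r_0$. This shows that $P_j$ is bounded. Pass to a subsequence with $\xi_j\to\xi_\infty$ and $P_j\to P$.

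By (10), the optimal profits tend to $F(\xi_\infty)$. Thus, at price $P$, we have $F(\xi_\infty)\ge\Pi(\xi')$ for every $\xi'$. So $\xi_\infty$ is optimal and $J^*(\xi_\infty)=\bar J(\xi_\infty)$. By the first assertion, $\xi_\infty$ is commensurate. This contradicts Theorem 1.

(ii) Multiply (11) by $q^4$ and take the limit. This gives $L(\omega)<\infty$ and $-F''[\eta_0,\eta_0]\ge2\Gamma L(\omega)^2$, which is the necessary condition.

For the converse, $\omega$ is badly approximable. Hence

$$F(\xi+\eta)-F(\xi)=\tfrac12(1+o(1))F''[\eta,\eta]<0.$$

This settles the incommensurate neighbours. If $\xi+\eta$ has ratio $p/q$, then $p/q-\omega=\omega'(\xi)\eta+O(|\eta|^2)$, and $q\to\infty$ as $\eta\to0$. Since $F''$ is definite, we obtain

$$\Pi(\xi+\eta)-\Pi(\xi)\le\Big(\Gamma-\frac{\sigma}{2L(\omega)^2}+o(1)\Big)q^{-4}<0.$$

An incommensurate local optimum with $\kappa\neq0$ satisfies $P=\bar J'(\xi)-\mathcal C_0'(\xi)$. It also belongs to one of the null sets

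$$\{\xi:\ |\omega-p/q|\ge1/(jq^2)\text{ for all }p/q\},\qquad j\in\mathbb N.$$

On each of these sets, $\bar J'-\mathcal C_0'$ is locally Lipschitz by Lemma 2. Its image is therefore null.

(iii) As in (ii), a neighbour with ratio $p/q$ loses at least $c|\eta|^2\ge c'q^{-9/2}$ in $F$. By (10), it gains only $O(q^{-5})$. ∎

For $n=4$, therefore, no irrational ratio is optimal when $\sigma<10\Gamma$. The golden ratio reaches this threshold.

The necessary conditions also apply to the cheapest programme that meets a target, such as a prescribed rate of pest decline.

**Corollary 1.** *Assume (S) and $\partial\mathcal C/\partial\zeta_1\ne0$. Let $\xi$ locally minimize $\mathcal C$ subject to $J^*\ge J_0$, with $\kappa(\xi)\ne0$. Its ratio is rational if $n\le3$, and rational or badly approximable if $n=4$.*

*Proof.* By Lemma 1, $J^*$ is continuous in $\zeta$. Any design with $J^*>J_0$ can therefore be made cheaper by a small change of $\zeta_1$. Hence $\xi$ locally maximizes $J^*$ on its level set of $\mathcal C$. Eliminate $\zeta_1$ on this set and apply Theorem 2 with zero cost. ∎

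## 4. Applications to the Pest Models

### 4.1. The Crop–Pest–Virus Model

The *continuous model* is (1) with the pulses replaced by constant inputs $u$ and $w$.

**Theorem 3.** *Let $m_1\ne m_2$. Suppose that, for rates $u_0,w_0\ge0$, the continuous model has an equilibrium $X_e$ with $x_e,y_e,z_e>0$ and a Hurwitz Jacobian $A_e$. Consider the regime near $X_e$.*

*(i) System (1) has order $3$. There is $\epsilon_0>0$ such that (S) holds and $\kappa\ne0$ for all designs with $u,w>0$ and*

$$|u-u_0|,\ |w-w_0|,\ u\tau_1,\ w\tau_2<\epsilon_0.$$

*Every locally optimal design in this set is commensurate.*

*(ii) Fix $u=u_0>0$ and $w=w_0>0$. Uniformly for $\tau_1,\tau_2\le\epsilon$, as $\epsilon\to0$,*

$$J=x_e+\frac{\alpha\lambda^2\theta(d+\delta)\,x_ey_e^2\,uw}{6\det A_4}\,(m_1-m_2)\,h^3B_3\Big(\frac\ell h\Big)+O(\epsilon^4),\qquad 0\le\ell\le h.\tag{12}$$

*Here $A_4$ is the $(x,y,z,v)$ block of $A_e$, and $\det A_4>0$. For incommensurate periods, the middle term is absent at every lag.*

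*Proof.* (i) The field $f$ is affine in $(v,s)$, with

$$f_1=\partial_vf=(0,-\lambda y,\lambda y,-\gamma,0),\qquad f_2=\partial_sf=(0,-m_1y,-m_2z,0,-\mu).$$

Write $\Phi^a$ for the flow of a field $a$, with the equation $\dot b=x$ appended. Moving both translations to the left gives

$$H_\pm^\ell=\mathcal I_1\circ\mathcal I_2\circ\Phi_{-\ell}^{a+e}\circ\Phi_\ell^a.$$

Here $e=w\tau_2f_2$, while $a=f+u\tau_1f_1$ for $H_+$ and $a=f$ for $H_-$. Taylor's formula gives

$$\Phi_{-\ell}^{a+e}\circ\Phi_\ell^a=\mathrm{id}-\ell e+\tfrac12\ell^2(a'e-e'a+e'e)+O(\ell^3).$$

Thus $n=3$, $W_b=0$ and

$$W_X=uw\tau_1\tau_2(f_1'f_2-f_2'f_1),\qquad f_1'f_2-f_2'f_1=\lambda(m_2-m_1)\,y\,\mathbf e_z.\tag{13}$$

To verify (S), introduce the sawtooth functions

$$\beta_1=-u\tau_1B_1(\{t/\tau_1\}),\qquad \beta_2=-w\tau_2B_1(\{(t-\ell)/\tau_2\}),$$

where braces denote the fractional part. Then $\tilde X=X-\beta_1\mathbf e_v-\beta_2\mathbf e_s$ is continuous and satisfies

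$$\dot{\tilde X}=f(\tilde X)+u\mathbf e_v+w\mathbf e_s+\beta_1f_1(\tilde X)+\beta_2f_2(\tilde X).\tag{14}$$

Near $X_e$, this field differs from the continuous model by $O(\epsilon_0)$ in $C^1$. Choose an inner product in which $A_e$ has negative definite symmetric part. The Jacobian of (14) keeps this property on a small fixed ball about $X_e$. Solutions there contract exponentially and satisfy

$$|\tilde X(t)-X_e|\le e^{-c(t-t_0)}|\tilde X(t_0)-X_e|+C\epsilon_0.$$

This proves (S), with $X_0=X_e$ and with $K,K'$ concentric balls.

The regime is within $O(\epsilon_0)$ of $X_e$. By dominated convergence, $\psi$ tends uniformly to $\psi^e=-\mathbf e_x^{\top}A_e^{-1}$ as $\epsilon_0\to0$. The $x$, $y$ and $v$ rows of $A_4$, in the columns $y,z,v$, are

$$(-\alpha x_e,\,-\phi\alpha x_e,\,0),\qquad(0,\,0,\,-\lambda y_e),\qquad(0,\,\theta(d+\delta),\,-\gamma).$$

Cramer's rule gives

$$\psi_z^e=\frac{\alpha\lambda\theta(d+\delta)x_ey_e}{\det A_4}>0,$$

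because $A_4$ is a Hurwitz matrix of even size. By (7) and (13), $\kappa\ne0$ for small $\epsilon_0$. Theorem 2(i) now applies.

(ii) We use Lie bracket averaging, as in [16]. Let $\Sigma_j=O(\epsilon^2)$ be the primitive of $\beta_j$ with mean zero. On the regime, $E=\tilde X-X_e$ and $\dot E$ are $O(\epsilon)$. The function $E_1=E-\sum_j\Sigma_jf_j(\tilde X)$ satisfies

$$\dot E_1=A_eE_1+A_e\sum_j\Sigma_jf_j(X_e)+O(|E|^2+\epsilon^3).$$

Variation of constants from $-\infty$ gives $E_1=O(\epsilon^2)$, and hence $E=O(\epsilon^2)$. Each $\Sigma_j$ has a primitive of size $O(\epsilon^3)$. An integration by parts therefore improves the estimate to $E_1=O(\epsilon^3)$.

Denote time averages by angle brackets. We have $\langle\beta_j\Sigma_j\rangle=0$ and $\langle\beta_2\Sigma_1\rangle=-\langle\beta_1\Sigma_2\rangle$. Averaging (14) yields

$$0=A_e\langle E\rangle+\langle\beta_1\Sigma_2\rangle(f_1'f_2-f_2'f_1)(X_e)+O(\epsilon^4).$$

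Only frequencies common to the two Fourier series contribute to $\langle\beta_1\Sigma_2\rangle$. This average is zero for incommensurate periods. Otherwise,

$$\langle\beta_1\Sigma_2\rangle=uw\sum_{j\ne0}\frac{e^{2\pi ij\ell/h}}{(2\pi ij/h)^3}=-\frac{uw}6h^3B_3(\ell/h).$$

Multiplying the averaged equation by $\psi^e$ gives (12). ∎

The equilibrium hypothesis holds, for example, when $u_0>0$, $c_1\alpha k>d+\lambda u_0/\gamma+m_1w_0/\mu$, and $\phi,\theta$ are small. Indeed, at $\phi=\theta=0$ the Jacobian is block triangular, with a stable Lotka–Volterra block and three negative diagonal entries.

The extrema of $B_3$ on $[0,1]$ occur at $\frac12\mp\frac{\sqrt3}6$. Unequal periods bounded by $\epsilon$ have $h\le\epsilon/2$. Thus, for small $\epsilon$ and $m_1>m_2$, the programme

$$\tau_1=\tau_2=\epsilon,\qquad \ell=\frac{3-\sqrt3}6\,\epsilon\approx0.211\,\epsilon$$

gives more crop than any programme with the same consumption and unequal periods at most $\epsilon$. It also gives more than continuous application. If $m_1<m_2$, the two agents exchange places.

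### 4.2. Structured Pests

Put $d^{\,j}_{il}=(D_j)_{ii}-(D_j)_{ll}$. We assume the following sign condition.

**(C)** The numbers $A_{il}d^1_{il}d^2_{il}$ are not all zero, and no two have opposite signs.

This holds for every two-class pest on which both agents act selectively. It also holds when $D_1,D_2$ are positive multiples of the same nonscalar matrix, as for a common refuge.

**Theorem 4.** *Consider (2) under condition (C).*

*(i) For all positive doses and periods, (S) holds and $\kappa\ne0$. The order is $2$ plus the number of residual agents. With at most one residual agent, every locally optimal ratio is therefore rational. With two, it is rational or badly approximable, and it is rational for almost every price vector.*

*(ii) Let $\omega_0>0$ be badly approximable. There are a four-class pest satisfying (C), two residual agents with fixed consumption rates, and prices $P_1,P_2>0$ such that $\inf_\ell\Lambda+P_1\nu_1+P_2\nu_2$ has a unique minimizer on $(0,\infty)^2$, and its ratio is $\omega_0$.*

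*Proof.* (i) Take as state the logarithms of the ratios $Y_i/Y_1$, together with the residues. The residues stay bounded, and so does the exposure over any unit interval. Hence, for $0\le t-t'\le1$, the propagator $\mathcal U(t,t')$ of $Y$ lies entrywise between two positive multiples of $e^{(t-t')A}$. Since $e^A$ has positive entries, solutions starting in a compact set of states stay in a compact set.

Over unit time, the Jacobian in logarithmic coordinates is the stochastic matrix $\mathcal U_{il}Y_l/(\mathcal UY)_i$, acting modulo constant vectors. Its entries are bounded below, so it contracts the oscillation norm uniformly. Perturbations of the residues decay independently of $Y$. This proves (S).

Now consider two pulses at times $0$ and $\ell$. For residual agents put

$$e_1(t)=u\tau_1\frac{1-e^{-\gamma t}}\gamma,\qquad e_2(t)=w\tau_2\frac{1-e^{-\mu(t-\ell)}}\mu.$$

For an instantaneous agent, let $e_j$ be constant and equal to its dose. Let $A(t)$ be $A$ minus the diagonal terms due to earlier residues. For $\iota\in\{0,1\}^2$, put $\Delta_\iota=\iota_1e_1D_1+\iota_2e_2D_2$. Let $\mathcal U_\iota$ be the propagator of $e^{\Delta_\iota}A(t)e^{-\Delta_\iota}$ from $0$ to $\ell$.

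If $\iota$ records which of the two pulses have acted, then $e^{\Delta_\iota}Y$ does not jump. The maps $H_\pm^\ell$ give the same residues, and their values of $Y$ differ by

$$e^{-\Delta_{11}(0)}\big(\mathcal U_{11}^{-1}\mathcal U_{10}-\mathcal U_{01}^{-1}\mathcal U_{00}\big)Y.$$

Expand the bracket in iterated integrals. The first term has entries

$$-A_{il}\int_0^\ell\big(e^{e_1(t)d^1_{il}}-1\big)\big(e^{e_2(t)d^2_{il}}-1\big)\,dt.\tag{15}$$

The remainder is analytic in $(e_1,e_2)$, is $O(\ell^2)$, and vanishes if either function is zero. It is therefore $O(\ell^2\sup|e_1|\sup|e_2|)$.

A residual agent has $\sup|e_j|=O(\ell)$ on the interval. So (15) has order $\ell^{n-1}$, with $n$ as stated, and the remainder is $O(\ell^n)$. By (C), the leading coefficients in (15) have one sign and are not all zero. The same is then true of the leading perturbation $\delta Y$. Finally,

$$\kappa=-V\delta Y,\qquad V=\lim_{t\to\infty}\frac{\mathbf 1^\top\mathcal U(t,0^+)}{\mathbf 1^\top Y(t)}.$$

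All entries of $V$ are positive, because those of $\mathcal U(1,0^+)$ are. Thus $\kappa\ne0$, and Theorem 2 applies.

(ii) Let

$$A^\circ=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad D=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

Let $\Lambda^\circ(\nu)\in[-1,0]$ be the exponent for one residual agent with kill matrix $D$, frequency $\nu$, and unit decay and consumption rates. It is smooth, since the dominant Floquet multiplier is simple.

As $\nu\to\infty$, it tends to the largest eigenvalue of $A^\circ-D$, which is negative. As $\tau=1/\nu\to\infty$, it tends to $0$. Indeed, at least a fraction $1/\tau$ of the second class remains at time $\log\tau$ after a pulse, and the exposure in the rest of the period is bounded. The multiplier is therefore at least $c/\tau$.

For small $P_0>0$, the function $\Lambda^\circ+P_0\nu$ thus attains its minimum. The minimum value is concave in $P_0$, so the minimizer $\nu^\circ$ is unique for almost every $P_0$. By Sard's theorem, it is also nondegenerate for almost every $P_0$. Fix such a price and define

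$$A=A^\circ\otimes I+\omega_0I\otimes A^\circ,\qquad D_1=D\otimes I,\qquad D_2=I\otimes D+\varepsilon D\otimes I,$$

with $\gamma=u=1$, $\mu=\omega_0$ and $w=\omega_0^2$. Condition (C) holds for $\varepsilon>0$. Adding a multiple of the identity to $A$ changes nothing below.

At $\varepsilon=0$ the system factors, and

$$\Lambda=\Lambda^\circ(\nu_1)+\omega_0\Lambda^\circ(\nu_2/\omega_0).$$

With prices $(P_0,P_0)$, the design $\xi_0=(\nu^\circ,\omega_0\nu^\circ)$ is the unique optimum, and it is nondegenerate.

Treat $\varepsilon$ as an extra parameter in Lemma 2 and Theorem 1. By (15), $\Gamma=O(\varepsilon)$. Choose the prices to be the frequency gradient of $\bar J_\varepsilon$ at $\xi_0$. By Lemma 2 they tend to $(P_0,P_0)$, and the frequency Hessian stays negative definite.

If $\xi_0+\eta$ has ratio $p/q$, bad approximability gives $q^{-2}\le C|\eta|$. Equations (6) and (10) then give, for all small $\eta$,

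$$\Pi_\varepsilon(\xi_0+\eta)-\Pi_\varepsilon(\xi_0)\le\big(-c+C\varepsilon+C|\eta|^{1/2}\big)|\eta|^2.$$

So $\xi_0$ is the unique optimum on a neighbourhood independent of small $\varepsilon$.

Outside that neighbourhood, $\Pi_0(\xi)\le\Pi_0(\xi_0)-c(1+|\xi|)$. The comparison theorem gives $|\Lambda_\varepsilon-\Lambda_{\varepsilon=0}|\le\varepsilon w/\mu$ for all periods and lags. Hence $|\Pi_\varepsilon-\Pi_0|=o(1)(1+|\xi|)$, and $\xi_0$ is the unique global optimum for small $\varepsilon>0$. ∎

### 4.3. Three Agents and Littlewood's Conjecture

Littlewood's conjecture asserts that

$$\liminf_{q\to\infty}\ q\,\operatorname{dist}(q\omega_1,\mathbb Z)\operatorname{dist}(q\omega_2,\mathbb Z)=0\tag{16}$$

for all real $\omega_1,\omega_2$. Einsiedler, Katok and Lindenstrauss proved that the set of exceptions has Hausdorff dimension zero [17].

Consider (2) with three residual agents $s_j$, having decay rates $\mu_j$ and fixed consumption rates $w_j>0$. Agent $j$ is applied when $\vartheta_j+\nu_jt\in\mathbb Z$. Let $\Lambda_0$ be the Perron eigenvalue of $\bar A=A-\sum_j(w_j/\mu_j)D_j$. Let $V_0,Y_0$ be its positive left and right eigenvectors, with $V_0Y_0=1$. For $E\subset\{1,2,3\}$, let $A_E$ have entries $A_{il}\prod_{j\in E}d^{\,j}_{il}$.

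**Theorem 5.** *Suppose that $V_0A_EY_0\ne0$ whenever $|E|\ge2$. There is $\tau_0>0$ with the following property. Let $\nu$ have rationally independent components and all periods below $\tau_0$. If $\nu$ locally minimizes $\min_\vartheta\Lambda+\mathcal C$ for a smooth cost $\mathcal C$, then (16) fails for $(\nu_1/\nu_3,\nu_2/\nu_3)$. In particular, these pairs of ratios form a set of Hausdorff dimension zero.*

The hypothesis is an open condition. It holds for a cyclic three-stage pest with $D_j=\operatorname{diag}(0,1,2)$, since the weights $(V_0)_iA_{il}(Y_0)_l$ are equal on the three edges.

*Proof.* **Step 1. Fourier series for the exponent.** Let $S_j(\vartheta_j)$ be the periodic time primitive of $s_j-w_j/\mu_j$ that vanishes at the pulses. It is continuous on the circle and smooth on $[0,1]$, with $C^2$ norm $O(\tau_j^2)$. Its derivative in $\vartheta_j$ jumps by $w_j\tau_j^2$ at $0$. The vector $e^{\sum S_jD_j}Y$ solves the linear system with matrix $\bar A+B(\vartheta+\nu t)$, where

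$$B_{il}=A_{il}\Big(\prod_je^{S_jd^{\,j}_{il}}-1\Big).$$

Write $\langle a_j\rangle=\max(1,|a_j|)$. For functions on the torus, put

$$\|\varphi\|=\sup_{a\in\mathbb Z^3}|\hat\varphi(a)|\prod_j\langle a_j\rangle^2.$$

Then $\|\varphi\chi\|\le C\|\varphi\|\|\chi\|$, $\sum_a|\hat\varphi(a)|\le C\|\varphi\|$ and $\|B\|=O(\tau_0^2)$.

The matrix $\bar A-\Lambda_0$ is Hurwitz on $\ker V_0$. For functions with values in that space, define

$$\mathcal R_\nu\varphi(\vartheta)=\int_0^\infty e^{t(\bar A-\Lambda_0)}\varphi(\vartheta-t\nu)\,dt.$$

This is a Fourier multiplier bounded by $C/(1+|a\cdot\nu|)$. For small $\tau_0$, the contraction principle solves

$$\Upsilon=Y_0+\mathcal R_\nu[(B-\mathcal G)\Upsilon],\qquad \mathcal G=V_0B\Upsilon,\tag{17}$$

with $V_0\Upsilon=1$ and $\|\Upsilon-Y_0\|+\|\mathcal G\|=O(\tau_0^2)$. Along $\vartheta+\nu t$, the function $\Upsilon\exp\int(\Lambda_0+\mathcal G)\,dt$ is a positive solution of the linear system. Therefore

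$$\Lambda=\Lambda_0+\sum_{a\cdot\nu=0}\hat{\mathcal G}(a)e^{2\pi ia\cdot\vartheta}.$$

Put $\bar\Lambda=\Lambda_0+\hat{\mathcal G}(0)$. The mean of a nonnegative function bounds its Fourier coefficients, so

$$\min_\vartheta\Lambda\le\bar\Lambda-|\hat{\mathcal G}(a)|\qquad(a\ne0,\ a\cdot\nu=0).\tag{18}$$

**Step 2. Cost of changing the frequencies.** The function $B$ is Lipschitz in $\vartheta$ and smooth in $\nu$. Take differences in (17) in the supremum norm, and absorb the terms with coefficient $O(\tau_0^2)$. This shows that $\Upsilon$ is Lipschitz in $\vartheta$, and then locally Lipschitz in $\nu$. The same construction for the adjoint system gives a positive Lipschitz row vector $V$ and a scalar function $\tilde{\mathcal G}$ with

$$-\nu\cdot\partial V=V(\bar A+B-\Lambda_0-\tilde{\mathcal G}).$$

Mark quantities at $\nu+\eta$ by a superscript $\eta$. The function $(\nu+\eta)\cdot\partial\log(V\Upsilon^\eta)$ has mean zero. At $\eta=0$, this says that $\tilde{\mathcal G}$ and $\mathcal G$ have the same mean. In general it gives

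$$\bar\Lambda(\nu+\eta)-\bar\Lambda(\nu)=\int\frac{[\eta\cdot\partial V+V(B^\eta-B)]\Upsilon^\eta}{V\Upsilon^\eta}\,d\vartheta.$$

The right side is linear in $\eta$ up to $O(|\eta|^2)$. Our minimizer $\nu$ also locally minimizes $\bar\Lambda+\mathcal C$, so the linear part of that sum vanishes. By (18),

$$|\hat{\mathcal G}^\eta(a)|\le C|\eta|^2\qquad\text{for small }\eta,\text{ if }a\ne0\text{ and }a\cdot(\nu+\eta)=0.\tag{19}$$

**Step 3. Nearby resonances.** Suppose that (16) holds for $\omega_j=\nu_j/\nu_3$. We recall the classical transference argument [18]. Choose $q,p_1,p_2$ so that $\epsilon^2=q\delta_1\delta_2$ is small, where $\delta_j=|q\omega_j-p_j|$.

If $\delta_1\ge\epsilon$, take $a=(0,q,-p_2)$. If $\delta_2\ge\epsilon$, take $a=(q,0,-p_1)$. Otherwise, the pigeonhole principle gives $a\ne0$ with

$$|a_1|\le\epsilon/\delta_1,\qquad |a_2|\le\epsilon/\delta_2,\qquad a_1p_1+a_2p_2+a_3q=0.$$

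In each case, $\langle a_1\rangle\langle a_2\rangle|a\cdot\nu|\le2\nu_3\epsilon$.

We thus obtain a sequence along which this product tends to zero. Multiply its terms by sufficiently slowly growing integers, and pass to a subsequence. We may then assume that $a$ has a fixed support $E$, with $|E|\ge2$, and that $|a_j|\to\infty$ for $j\in E$. Put $\eta=-(a\cdot\nu)a/|a|^2$. Then $a\cdot(\nu+\eta)=0$ and $|\eta|\prod_{j\in E}|a_j|\to0$. Hence (19) gives

$$\hat{\mathcal G}^\eta(a)\prod_{j\in E}a_j^2\to0.\tag{20}$$

**Step 4. Size of the resonant coefficient.** We compute the limit in (20) by a Banach algebra method in the spirit of Chover, Ney and Wainger [19]. For $E'\subset E$, let $a_{E'}$ be $a$ with its coordinates outside $E'$ set to zero. For a sequence of functions $\varphi$ bounded in our norm, put

$$\varphi_{E'}(\mathbf k)=\lim\ \hat\varphi(a_{E'}+\mathbf k)\prod_{j\in E'}a_j^2,\qquad\mathbf k\in\mathbb Z^3.$$

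A diagonal subsequence makes all the limits that we need exist. They are bounded by $\sup\|\varphi\|\prod_{j\notin E'}\langle k_j\rangle^{-2}$, and they satisfy

$$(\varphi\chi)_E=\sum_{E'\subset E}\varphi_{E'}*\chi_{E\setminus E'}.\tag{21}$$

To see this, write the Fourier coefficient of the product as a convolution, and multiply by $\prod_{j\in E}a_j^2$. The indices with some coordinate farther than $R$ from both $0$ and $a_j$ contribute $O(1/R)$. The remaining indices form one finite box about each $a_{E'}$. Pass to the limit in these boxes, and then let $R\to\infty$.

We apply this to $B^\eta$, $\mathcal G^\eta$ and $\Upsilon^\eta$. If $\emptyset\ne E'\ne E$, then $E'$ or $E\setminus E'$ is a single index. Hence $|a_{E'}\cdot(\nu+\eta)|\to\infty$, and the decay of the multiplier in (17) gives $\Upsilon_{E'}=0$. By (21),

$$\mathcal G_E=V_0(B_E*\Upsilon_\emptyset+B_\emptyset*\Upsilon_E),$$

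$$\sup|\Upsilon_E|\le C\sup\big|(B_E-\mathcal G_E)*\Upsilon_\emptyset+(B_\emptyset-\mathcal G_\emptyset)*\Upsilon_E\big|.$$

The sequences $B_\emptyset$, $\mathcal G_\emptyset$ and $\Upsilon_\emptyset-Y_0\mathbf 1_{\{0\}}$ are $O(\tau_0^2)$ in $\ell^1$. Absorbing small terms gives $\sup|\Upsilon_E|\le C\sup|B_E|$.

Put $\beta_E=\prod_{j\in E}\big(-w_j\tau_j^2/(4\pi^2)\big)$. Two integrations by parts in each variable of $E$ give

$$\sup|B_E|\le C|\beta_E|,\qquad B_E(0)=\beta_E\big(A_E+O(\tau_0^2)\big).$$

It follows that

$$\mathcal G_E(0)=\beta_E\big(V_0A_EY_0+O(\tau_0^2)\big).$$

The constants depend only on the model, so this is nonzero for small $\tau_0$. This contradicts (20). The dimension statement follows from [17]. ∎

## 5. Discussion and Conclusions

A rational ratio of periods is usually assumed so that Floquet theory can be used. For stable systems of order at most three with $\kappa\ne0$, we have shown that it follows from optimality. In a compact range of designs, only finitely many ratios need to be compared. No discount for shared field visits was included, so the preference for commensurate periods comes from the population dynamics alone.

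The use of pesticide concentrations as state variables in [7] matters for this question. For a structured pest satisfying (C), each residual agent raises the order by one, and two such agents reach the critical order four. Irrational ratios can then be globally optimal, but only badly approximable ones, and only for a null set of prices.

For the crop–pest–virus model near stable coexistence, formula (12) gives a practical rule at short periods. When the chemical is less lethal to infected pests, the two agents should share one period, and the chemical should follow the virus by about a fifth of that period. Continuous application is worse than this programme at the same consumption.

The results concern long-run averages, interior optima and programmes in which each agent is periodic. They do not cover chaotic regimes, feedback rules or arbitrary aperiodic schedules. For model (1), the hypotheses were verified only for small doses and $m_1\ne m_2$. We have not proved a converse to Theorem 5. It also remains open whether, with three or more agents, all optimal periods are commensurate for almost every price vector.
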